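# Infinitely Many-Armed Bandits with Known Tail and Unknown Maximal Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the infinitely many-armed bandit problem with deterministic rewards in $[0,1]$ and a given horizon $n$, when the value distribution is known up to a shift. David and Shimkin placed the regret between the orders $1/\epsilon^*$ and $\ln(n)/\epsilon^*$, where $\epsilon^*$ is determined by the horizon and the tail. We show that for a given $\epsilon^*\le 1/16$, the worst-case regret is of order $(1+\ln^+(n\epsilon^{*3/2}))/\epsilon^*$. The leading constant is one when $\epsilon^*\to0$ and the logarithm diverges. Thus the extra factor is unavoidable, but disappears once $1/\epsilon^*$ reaches $n^{2/3}$. We also give an explicit regret bound for every individual tail. If the tail is not extremely flat and the support has length less than one, this bound is tight at all large horizons for a single, arbitrarily small perturbation of the tail, up to a constant that depends on the mean gap and the perturbation size. For unimodal distributions the regret is at most $13/\epsilon^*$. These results hold for both retainable and non-retainable arms.

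## 1 Introduction

An agent has $n$ steps in which to collect reward from an unlimited pool of arms. The arm values are i.i.d., and one pull reveals the value of an arm exactly. Regret is measured against the maximal value $\mu^*$. An agent who knows the value distribution can search until an arm close to $\mu^*$ appears, and keep it. We ask how much is lost if the agent knows the entire shape of the distribution, but not $\mu^*$.

This is the *known tail* model of David and Shimkin [3]. They proved a lower bound of order $1/\epsilon^*(n)$, where $\epsilon^*(n)$ is the fraction of the pool that is worth searching for. They also proved upper bounds of order $\ln(n)/\epsilon^*(n)$, whether or not abandoned arms can be retained, and extended them to unknown tails under a growth condition. We determine how far the known tail bounds can be improved, in two senses.

- **Worst case over tails:** Let $\epsilon^*(n)=n^{-\alpha}$. The worst-case regret is $(1-\frac{3\alpha}{2}+o(1))\,n^\alpha\ln n$ for $0<\alpha<2/3$, and $\Theta(n^\alpha)$ for $2/3\le\alpha\le1$. Here the hard distribution depends on $n$.
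- **Near a given tail:** The regret is always $O(\Lambda(n))$ for an explicit functional $\Lambda$ of the tail. Under a mild non-flatness assumption, and for supports of length less than one, an arbitrarily small fixed perturbation of the tail forces regret $\Omega(\Lambda(n))$ at *every* large horizon. In particular, one shift family makes all four upper bounds of [3] tight in order.

The closest later work is [4], which gives a refined algorithm that attains the order of the lower bound. As we recall it, that guarantee requires a further condition limiting the growth of the tail function. Our lower bounds show that some restriction is unavoidable. The case of a fully known distribution is treated in [1]. A lower bound that is logarithmic in the horizon and inversely proportional to the fraction of optimal arms appears in [5], for noisy rewards. In our setting there is no noise, and only one real parameter is unknown.

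The problem is also related to location estimation, whose finite-sample theory is studied in [2,6], and to discounted optimal stopping in a location family [9]. It is classical that, for power-law tails, the bulk of the sample becomes more informative about the endpoint than the extremes when the exponent exceeds two [10]. The same effect lies behind the threshold $n^{2/3}$. It is also the main obstacle to a lower bound, since an atom or a sharp edge anywhere in the distribution may reveal the shift.

Sect. 2 defines the model. Sect. 3 contains the lower bounds and examples, and Sect. 4 the matching algorithms. Sect. 5 treats unimodal distributions, and Sect. 6 lists some open questions.

## 2 Model Formulation

The $i$-th new arm has value $X_i=\mu^*-G_i$. The *gaps* $G_i$ are independent copies of a variable $G$ with known distribution function $H$. The support of $G$ has minimum $0$ and maximum $w\le1$. The number $\mu^*\in[w,1]$ is unknown.

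At each step the agent pulls a new arm or an old one, and receives its value. With *non-retainable* arms, the only old arm available is the one pulled last. Algorithms know $n$ and may randomize.

**Definition 1.** *With $r(t)$ the reward at step $t$, let*
$$regret(n)=E\Big[\sum_{t=1}^n(\mu^*-r(t))\Big],\qquad R(n,H)=\inf\ \sup_{\mu^*\in[w,1]}regret(n),$$
*where the infimum is over all algorithms for retainable arms.*

The algorithms in Sects. 4 and 5 never return to an abandoned arm, so all our theorems hold in both versions of the model. We use the following notation.

- $g=E[G]$ is the mean gap, $\ln^+x=\max(0,\ln x)$, and $V_N(m)$ is the $m$-th largest of $N$ sampled values.
- $D(\epsilon)=\min\{x:H(x)\ge\epsilon\}$, for $0<\epsilon\le1$, is the *tail function* of [3]. Knowing $D$ is the same as knowing $H$. We put $D(\epsilon)=w$ for $\epsilon>1$.
- $\epsilon^*=\epsilon^*(n)=\sup\{\epsilon\in(0,1]:n\epsilon D(\epsilon)\le1\}$, and $\delta=1/(n\epsilon^*)$. We have $\epsilon^*\ge1/n$. Since $D$ is left-continuous, $D(\epsilon^*)\le\delta$, that is,
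$$H(\delta)\ge\epsilon^*. \tag{1}$$
- The *smoothed tail* is $h(s)=E[\min(1,s^2/G^2)]$ for $0<s\le1$. It is continuous and non-decreasing, with $h(0+)=H(0)$ and $h(1)=1$. Moreover,
$$\max\big(H(s),s^2\big)\le h(s)\le H(\sqrt s)+s. \tag{2}$$
- Finally,
$$\Lambda=\Lambda(n)=\min\Big\{K\ge\frac1{\epsilon^*}:\ Kh(s)\ge\ln\frac{ns}{K}\ \text{ for all }s\in(0,1]\Big\}. \tag{3}$$
Note that $\Lambda\le n$.

If $\mu^*$ were known, keeping the first arm with gap at most $\delta$ would give regret at most $2/\epsilon^*$, by (1). Any regret of larger order is therefore due to the unknown $\mu^*$.

The next condition is used only in Theorem 2 and its corollary.

**Assumption 1.** *There is $\bar s\in(0,1]$ such that $h(e^{-1/s})\le h(s)/4$ for all $0<s\le\bar s$.*

*Remark 1.* By (2), the assumption holds in each of the following cases, as $x\to0$.

(a) $H(x)=o(\ln^{-2}(1/x))$. This includes every $H$ that is bounded above by a power law.

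(b) $H(x)=\Theta(\ln^{-a}(1/x))$ for some $a>0$.

The assumption implies $H(0)=0$, and hence $\epsilon^*(n)\to0$.

## 3 Lower Bounds and Some Examples

Let $\bar R(n,\epsilon)$ be the supremum of $R(n,H)$ over all $H$ with $\epsilon^*(n)=\epsilon$.

**Theorem 1.** *Let $1/n\le\epsilon\le1/16$ and $L=\ln^+(n\epsilon^{3/2})$. For an absolute constant $c>0$,*
$$\bar R(n,\epsilon)\ge c\,\frac{1+L}{\epsilon}.$$
*If $\epsilon\to0$ and $L\to\infty$, then $\bar R(n,\epsilon)\ge(1-o(1))L/\epsilon$.*

The second bound uses one distribution for all horizons. We say that $\tilde H$ is *$\eta$-close* to $H$ if its tail function satisfies
$$D(\epsilon)\le\tilde D(\epsilon)\le(1+\eta)\,D\big((1+\eta)\epsilon\big),\qquad 0<\epsilon\le1. \tag{4}$$

**Theorem 2.** *Let $H$ satisfy Assumption 1, and let $0<\eta\le1$ be such that $(1+\eta)w<1$. There is a distribution $\tilde H$, $\eta$-close to $H$, such that for all sufficiently large $n$,*
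$$R(n,\tilde H)\ge\frac{g}{8\,(3+\ln(8/\eta))}\,\Lambda(n),$$
*where $g$ and $\Lambda$ are computed from $H$.*

Both proofs use distributions that resemble their own shifts. A bounded variable has infinite Kullback–Leibler divergence from each of its nonzero shifts, so we allow a modification on a rare event.

**Definition 2.** *A variable $G\ge0$ is $(s,\kappa,\rho)$-shiftable if it can be coupled with a variable $G'$ such that*
$$0\le G'\le G,\qquad P(G'\ne G)\le\rho,\qquad KL(G'+s\,\|\,G)\le\kappa,$$
*where $KL$ is the divergence between the two laws.*

Shiftability is preserved when an independent non-negative variable is added, by the data processing inequality. Also, by convexity of $KL$, a mixture of shiftable laws with a common $s$ is shiftable, with $\kappa$ and $\rho$ replaced by their averages.

We need two lemmas. Part (a) of the first is a version of [3, Theorem 1].

**Lemma 1.** *Let $g>0$ and $r=R(n,H)$.*

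*(a) $r\ge g/(2\epsilon^*)$.*

*(b) If $G$ is $(s,\kappa,\rho)$-shiftable and $0<s\le1-w$, then*
$$\frac{\kappa r}{g}+\ln2\ \ge\ \Big(1-\frac{\rho r}{g}\Big)\ln^+\frac{ns}{r}. \tag{5}$$

*Proof.* By continuity, it suffices to prove both claims when $r$ is the worst-case regret of a given algorithm. Let $\tau$ be the number of new arms it draws. The event $\{\tau\ge i\}$ is independent of $G_i$, so for every $\mu^*$,
$$gE[\tau]=E\Big[\sum_{i\le\tau}G_i\Big]\le r. \tag{6}$$

(a) Suppose that $r<g/(2\epsilon^*)$. Since $r\ge g$, there is $\epsilon\in(\epsilon^*,1]$ with $r<g/(2\epsilon)$. The probability of drawing some arm with gap below $D(\epsilon)$ is at most $\epsilon E[\tau]<1/2$. Hence $r\ge nD(\epsilon)/2>1/(2\epsilon)$, a contradiction.

(b) Run the algorithm on two sequences of values: $X_i=w-G_i'$ under $P$, and $X_i=w+s-G_i$ under $Q$. Under $P$, *mark* arm $i$ if $G'_i\ne G_i$. Under $Q$, mark the arms independently, using the same conditional probability of a mark given the value. The algorithm does not see the marks. The divergence between the two laws of a pair (value, mark) is at most $\kappa$.

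Let $\sigma$ be the smaller of $\tau$ and the index of the first marked arm. Given the internal randomness of the algorithm, it is a bounded stopping time for these pairs. Under $P$, the run agrees with the run for $\mu^*=w$ until a marked arm is drawn. Thus $E_P[\sigma]\le r/g$ by (6).

Let $A$ be the event that none of the first $\sigma$ arms is marked or has value above $w$. Then
$$P(A)\ge1-\rho E_P[\sigma]\ge1-\rho r/g.$$
Under $Q$ we have $\mu^*=w+s$, and on $A$ every reward is at most $w$. Thus $Q(A)\le\min(1,r/(ns))$. The chain rule and data processing give the standard change-of-measure bound (cf. [8])
$$\kappa E_P[\sigma]\ \ge\ KL\big(\mathrm{Ber}(P(A))\,\|\,\mathrm{Ber}(Q(A))\big)\ \ge\ P(A)\ln\frac1{Q(A)}-\ln2,$$
and (5) follows. □

**Lemma 2.** *(a) Let $P(Z\ge j)=q^j$ for $j=0,1,\dots$, where $Z$ is integer-valued and $0<q<1$. For $s>0$ and an integer $J\ge1$, the variable $s\min(Z,J)$ is $(s,\ln(1/q),q^J)$-shiftable.*

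*(b) Let $W\sim\mathrm{Beta}(3,m)$ with $m\ge6$. For $b>0$ and $0<t\le1/m$, the variable $bW$ is $(bt,\,2m^2t^2,\,64t^4)$-shiftable.*

*Proof.* (a) Replace $\min(Z,J)$ by $\min(Z,J-1)$, which changes it with probability $q^J$. By lack of memory, $\min(Z,J-1)+1$ has the law of $\min(Z,J)$ conditioned on being positive. That event has probability $q$, so the divergence is $\ln(1/q)$.

(b) We may take $b=1$. The density of $W$ is $f(x)=\frac12m(m+1)(m+2)x^2(1-x)^{m-1}$. Since $2t\le1/3$,
$$\rho_0:=P(W>1-2t)\le m^2(2t)^m\le m^23^{4-m}(2t)^4\le64t^4\le\frac{m^2t^2}{20}\le\frac1{20}.$$
Let $W'=W$ when $W\le1-2t$. Otherwise, draw $W'$ afresh from the law of $W$ conditioned on $W\le1-2t$.

We use $\ln(1+u)\ge u-u^2/2$ for $u\ge0$, and $-\ln(1-u)\le u+u^2$ for $0\le u\le1/2$. For $0<x\le1-2t$ these give
$$\ln\frac{f(x)}{f(x+t)}\le-t\frac{f'(x)}{f(x)}+\frac{t^2}{x^2}+\frac{(m-1)t^2}{(1-x)^2}.$$
Integrated against $f$ over $(0,1-2t]$, the first term gives $-tf(1-2t)\le0$. For the other two,
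$$E[W^{-2}]+(m-1)E[(1-W)^{-2}]=(m+1)(m+2)\Big(\frac12+\frac1{m-2}\Big)\le\frac76m^2 .$$
Therefore
$$KL(W'+t\,\|\,W)\le\ln\frac1{1-\rho_0}+\frac{7m^2t^2}{6(1-\rho_0)}\le2m^2t^2.\qquad\square$$

*Proof of Theorem 1.* Fix $0<\gamma\le1/4$, and suppose that $\epsilon\le\gamma^2$ and $L\ge6$. Put $s=\sqrt\epsilon/L$ and $J=\lfloor1/(2s)\rfloor$. Take $Z$ and $W$ as in Lemma 2, with $q=1-\gamma$ and $m=6$, and let
$$G=\begin{cases}s\min(Z,J)&\text{with probability }\epsilon/\gamma,\\ 1-2\gamma+\gamma W&\text{otherwise.}\end{cases}$$
Here $H(0)=\epsilon$, no gap lies in $(0,s)$, and $n\epsilon s=e^L/L>1$. Hence $\epsilon^*(n)=\epsilon$. Also $g\ge1-3\gamma$, $w=1-\gamma$ and $s\le\gamma/6$.

By Lemma 2, with $t=s/\gamma$ in part (b), $G$ is $(s,\kappa,\rho)$-shiftable for
$$\kappa=\epsilon\Big(1+\gamma+\frac{72}{\gamma^2L^2}\Big),\qquad \rho=(1-\gamma)^J+64\frac{s^4}{\gamma^4}\le C_\gamma\frac{\epsilon^2}{L^4},$$
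where $C_\gamma$ depends only on $\gamma$.

Let $r=R(n,H)$. If $r\le L/\epsilon$, then $\rho r/g\le4C_\gamma/L^3$ and $\ln(ns/r)\ge L-2\ln L$. So (5) gives
$$r\ge\Big(\frac{1-3\gamma}{1+\gamma}-o(1)\Big)\frac L\epsilon \tag{7}$$
as $L\to\infty$, uniformly in $\epsilon\le\gamma^2$. If $r>L/\epsilon$, then (7) is immediate. Since $\gamma$ is arbitrary, the second claim follows.

With $\gamma=1/4$, (7) proves the first claim when $L$ exceeds an absolute constant. For smaller $L$, apply Lemma 1(a) to a gap that is $0$ with probability $\epsilon$ and $1$ otherwise. □

For Theorem 2 we must hide infinitely many shifts at once, while barely moving any quantile. For each shift, arms with large gaps will hide it by smoothing, and arms with small gaps by geometric jumps. The jump probabilities are made proportional to the quantile of the arm. This keeps their sum over all scales small, and keeps the average of their logarithms bounded at each scale.

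*Proof of Theorem 2.* Put $B=3+\ln(8/\eta)$, $b=\eta w/2$ and $\lambda=12/\eta^2$.

*Step 1: Construction.* Since $h(0+)=0$, there are points $1=x_0>x_1>\cdots>0$ with $h(x_k)=2^{-k}$. By (2), $x_k\le2^{-k/2}$. Let $s_k=x_k/\lambda$ and $J_k=\lceil2\ln(1/s_k)\rceil$. Choose $k_0$ so that $\sum_{k\ge k_0}s_kJ_k\le b$.

Let $U$ be uniform on $(0,1)$ and $G=D(U)>0$, so that $G$ has law $H$. Given $U$, draw the following variables independently.

- $W\sim\mathrm{Beta}(3,m)$, where $m=\lambda b/G\ge6$.
- For each $k\ge k_0$, a variable $Z_k$. If $U>2^{-k}$, then $Z_k=0$. Otherwise $Z_k$ is as in Lemma 2(a), with parameter $q_k=\eta2^kU/8$.

Let $\tilde H$ be the law of
$$\tilde G=G+bW+\sum_{k\ge k_0}s_k\min(Z_k,J_k). \tag{8}$$

*Step 2: Closeness.* We have $G\le\tilde G\le w+2b=(1+\eta)w$. By Markov's inequality and a geometric sum,
$$P(bW>\eta G\mid U)\le\frac{3b}{m\eta G}=\frac\eta4,\qquad \sum_kP(Z_k>0\mid U)\le\frac\eta8\sum_{k:\,2^kU\le1}2^kU\le\frac\eta4 .$$
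So, given $U$, we have $\tilde G\le(1+\eta)G$ with probability at least $1-\eta/2\ge1/(1+\eta)$. Hence $\tilde H((1+\eta)x)\ge H(x)/(1+\eta)$ for all $x$, and (4) follows. In particular, $0$ is in the support of $\tilde G$.

*Step 3: Shiftability.* Fix $k\ge k_0$ and condition on $U$.

If $U>2^{-k}$, then $U>H(x_k)$, so $G>x_k$. Apply Lemma 2(b) to the summand $bW$ in (8), with $t=s_k/b$. This is allowed since $mt=x_k/G<1$. The divergence is at most $2x_k^2/G^2$, and the modification has probability at most $64(s_k/b)^4$.

If $U\le2^{-k}$, apply Lemma 2(a) to the $k$-th summand of the series. The divergence is at most $\ln(1/q_k)$, and the modification has probability at most $8^{-J_k}\le s_k^4$.

The average of the divergences over $U$ is at most
$$2h(x_k)+\int_0^{2^{-k}}\ln\frac{8}{\eta2^ku}\,du=B2^{-k}.$$
Thus $\tilde G$ is $(s_k,B2^{-k},\rho_k)$-shiftable, where $\rho_k=64(x_k/b)^4$.

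*Step 4: Choice of scale.* Let $r=R(n,\tilde H)$. Passing from $H$ to $\tilde H$ cannot decrease $g$ or increase $\epsilon^*$. So $r\ge g/(2\epsilon^*)$ by Lemma 1(a), which proves the claim if $\Lambda\epsilon^*\le4B$.

Assume that $\Lambda\epsilon^*>4B$. Only $s\in[1/n,1]$ matters in (3). By compactness and the minimality of $\Lambda$, there is $x\in(0,1]$ with
$$y:=\Lambda h(x)=\ln(nx/\Lambda).$$
Since $y>0$, we have $x>\Lambda/n\ge\delta$. By (1) and (2),
$$y\ge\Lambda\epsilon^*>4B\ge2\ln(4\lambda). \tag{9}$$
Choose $k\ge0$ with $x_{k+1}<x\le x_k$, so that $2^{-k}\le2h(x)$.

We check that this scale is small. Let $z=\min(x_k,\bar s)$. Assumption 1 gives $h(e^{-1/z})\le h(z)/4\le h(x)/2$. Using (3) at $s=e^{-1/z}$,
$$\frac y2\ge\Lambda h(e^{-1/z})\ge\ln\frac n\Lambda-\frac1z\ge y-\frac1z .$$
Hence $y\le2/z$. Since $h(x)\ge h(z)/2\ge z^2/2$, we obtain $\Lambda\le4/z^3$.

Now $\Lambda\ge1/\epsilon^*\to\infty$, so $z\to0$. Therefore, for all large $n$ in the present case, $z=x_k$ and
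$$k\ge k_0,\qquad s_k\le1-(1+\eta)w,\qquad \rho_k\Lambda\le256x_k/b^4\le g/2 .$$

*Step 5: The regret.* We may assume that $r\le\Lambda$. Lemma 1(b), Step 3 and (9) give
$$\frac{2Bh(x)\,r}{g}\ \ge\ \frac12\ln\frac{ns_k}{\Lambda}-\ln2\ \ge\ \frac{y-\ln(4\lambda)}2\ \ge\ \frac y4 .$$
Since $y=\Lambda h(x)$, this is $r\ge g\Lambda/(8B)$. □

The following examples combine these bounds with Theorems 3 and 5 below.

1. Let $D(\epsilon)=e^{-2/\epsilon}$, a case of [3, Example 3]. Then $H(x)=2/\ln(1/x)$ on $(0,e^{-2}]$, and $1/\epsilon^*=\Theta(\ln n)$. This $H$ is concave on $[0,\infty)$, so Theorem 5 and Lemma 1(a) give $R(n,H)=\Theta(\ln n)$.

   By (2), $h(n^{-1/2})=O(1/\ln n)$, so $\Lambda=\Omega(\ln^2n)$. Theorems 2 and 3 then give, for each $\eta\le0.1$, a fixed $\eta$-close distribution with
   $$R(n,\tilde H)=\Theta(\ln^2n)=\Theta\big(\ln(n)/\tilde\epsilon^*(n)\big).$$
   By (4), $\tilde D(2\epsilon)\ge2\tilde D(\epsilon)$ for $\epsilon\le1/2$, which is the growth condition of [3]. So none of Theorems 2–5 of [3] can be improved in order on this one shift family, even along a subsequence of horizons.

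2. Let $G$ take the values $a_i=2^{-2^i}$, $i\ge0$, with $H(a_i)=4a_i^2$. Then $H(x)\le4x^2$, so (1) gives $n\epsilon^{*3/2}\le2$. By Theorem 3, $R(n,H)\le13/\epsilon^*$ for all $n$.

   At $n=a_{i+1}^{-3}/4$ we have $\epsilon^*=4a_{i+1}^2=\Theta(n^{-2/3})$ and $na_i=\Theta(n^{5/6})$. An algorithm that draws a prescribed number $N$ of arms has regret at least
   $$\max\{gN,\ na_i(1-\epsilon^*)^N\}=\Omega(n^{2/3}\ln n).$$
   Here the logarithm can be removed, but not by tuning the sample size in Algorithm 1 of [3].

3. Assumption 1 cannot simply be dropped from Theorem 2. Suppose that $0<H(0)<1$, a property shared by all $\eta$-close distributions. Taking $s=1$ in (3) gives $\Lambda=\Omega(\ln n)$. However, $R(n,H)=o(\ln n)$.

   To see this, fix $\zeta\in(0,1)$ and $x\in(0,w)$ with $P(G>0\mid G\le x)\le\zeta$. Draw arms until the range of the values exceeds $w-x$ and the best value has appeared $k=\lceil\ln n/\ln(1/\zeta)\rceil$ times. Then keep the best arm. The expected number of draws is at most $k/H(0)+1/P(G>w-x)$. The kept arm is suboptimal only if the first $k$ gaps in $[0,x]$ are all positive, which has probability at most $1/n$. Finally, $\zeta$ is arbitrarily small.

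## 4 General Value Distribution

Our algorithms share one scheme. As in Algorithm 2 of [3], a first sample is used to set an acceptance threshold. They differ in the estimate of $\mu^*$ from which the threshold is computed.

**Algorithm 1 (E&S – Estimate and Search).**

1. *Parameters: the horizon $n$, a sample size $N$, and an estimator $Y$ with values in $\mathbb R\cup\{+\infty\}$.*
2. *Pull $N$ new arms and compute $Y$ from their values.*
3. *Pull up to $N$ further new arms. As soon as one has value at least $Y-\delta$, keep it until time $n$.*
4. *If no arm was kept, discard the data and return to 2.*

**Lemma 3.** *Suppose that $P(Y>\mu^*)\le p$ and $E[\min(1,(\mu^*-Y)^+)]\le\Delta$, with $p+e^{-N\epsilon^*}<1$. Then the E&S Algorithm satisfies*
$$regret(n)\le\frac{(1+p)N+2/\epsilon^*+n\Delta}{1-p-e^{-N\epsilon^*}}. \tag{10}$$

*Proof.* Call steps 2 and 3 a round, and let the rounds continue beyond time $n$ until an arm is kept. Charge a round one unit for each arm drawn, plus $n$ times the gap of the kept arm, if there is one. The total charge bounds the regret.

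When $Y\le\mu^*$, each arm in step 3 is accepted with probability at least $\epsilon^*$, by (1). So step 3 draws at most $1/\epsilon^*+pN$ arms in expectation, and fails with probability at most $p+e^{-N\epsilon^*}$. A kept arm has gap at most $\min(1,(\mu^*-Y)^+)+\delta$. Since $n\delta=1/\epsilon^*$, the expected charge of a round is at most the numerator of (10). The rounds are i.i.d., and Wald's identity completes the proof. □

### 4.1 Worst Case over Tails

The first estimator combines the sample maximum with the sample mean. The mean controls errors larger than about $\sqrt{\epsilon^*}$, so the maximum only has to control the smaller ones.

**Theorem 3.** *For every $H$ and $n$, the E&S Algorithm with suitable $N$ and $Y$ satisfies*
$$regret(n)\le\frac{\ln^+(n\epsilon^{*3/2})+12}{\epsilon^*}.$$

This matches Theorem 1, including the leading constant. Substituting $\epsilon^*=n^{-\alpha}$ gives the two regimes stated in the Introduction.

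*Proof.* Write $\epsilon=\epsilon^*$ and $L=\ln^+(n\epsilon^{3/2})$. Let $N=\lceil(L+1)/\epsilon\rceil$ and $\nu=N\epsilon\in[L+1,L+2]$. Take
$$Y=\max\Big\{V_N(1),\ \frac1N\sum_{i=1}^NX_i+g-\sqrt\epsilon\Big\}.$$
By Hoeffding's inequality we may take $p=e^{-2\nu}$.

The probability $P(\mu^*-Y>u)$ is at most $e^{-\nu}$ for $u\ge\delta$, by (1). It is at most $e^{-2N(u-\sqrt\epsilon)^2}$ for $u\ge2\sqrt\epsilon$, by Hoeffding's inequality. Integrating, and using $\sqrt\epsilon\,e^{-\nu}\le\delta/e$,
$$E[(\mu^*-Y)^+]\le\delta+2\sqrt\epsilon\,e^{-\nu}+\frac{\sqrt\epsilon\,e^{-2\nu}}{4\nu}\le2\delta .$$
Let $\varphi=e^{-\nu}+e^{-2\nu}$. Since $\nu e^{-2\nu}\le0.2$, (10) gives
$$\epsilon\cdot regret(n)\le\frac{\nu+4.2}{1-\varphi}=\nu+4.2+\frac{(\nu+4.2)\varphi}{1-\varphi}.$$
The last term decreases in $\nu\ge1$, and is less than $5.3$ at $\nu=1$. The total is therefore at most $L+12$. □

### 4.2 A Given Tail

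To adapt to the tail, we use a monotone M-estimator of location, in the sense of Huber [7], at each dyadic scale. We then take the largest of the resulting lower confidence bounds.

**Theorem 4.** *For every $H$ and $n$, the E&S Algorithm with suitable $N$ and $Y$ satisfies $regret(n)\le2000\,\Lambda(n)$.*

*Proof.* Let $N=\lceil1500\Lambda\rceil$. For $0<s\le1$, define $\phi_s(u)=s/(s+u^+)$ and
$$S_s(y)=\frac1N\sum_{i=1}^N\phi_s(y-X_i),\qquad c_s=\frac{E[\phi_s(G)]+E[\phi_s(G+s)]}2 .$$
The function $S_s$ is non-increasing from $1$ to $0$, and $c_s\in(0,1)$ is known. Let
$$Y_s=\sup\{y:S_s(y)\ge c_s\}-s.$$
If $S_s(\mu^*)\ge c_s>S_s(\mu^*+s)$, then $Y_s\in[\mu^*-s,\mu^*]$.

The number $c_s$ lies midway between the means of $S_s(\mu^*)$ and $S_s(\mu^*+s)$. These means differ by
$$E\Big[\frac{s^2}{(s+G)(2s+G)}\Big]\ge\frac{h(s)}6 .$$
The summands of both averages lie in $[0,1]$ and have second moment at most $h(s)$. Bernstein's inequality, with deviation $h(s)/12$, gives
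$$P\big(Y_s\notin[\mu^*-s,\mu^*]\big)\le2e^{-Nh(s)/300}. \tag{11}$$

Let $u_j=2^j\Lambda/n$, and let $Y$ be the maximum of $Y_{u_j}$ over all $j\ge0$ with $u_j\le1$. By (1)–(3), $\Lambda h(u_j)\ge\max(1,j\ln2)$. So at $s=u_j$ the bound (11) is at most $2e^{-3}4^{-j}\le4^{-j}/10$.

A union bound allows $p=2/15$. Since $P(\mu^*-Y>u_j)\le4^{-j}/10$, integration over the intervals $[u_j,2u_j]$ allows
$$\Delta=u_0+\sum_{j\ge0}\frac{u_j4^{-j}}{10}=\frac{1.2\,\Lambda}{n}.$$
Substituting in (10), with $N\le1501\Lambda$, $1/\epsilon^*\le\Lambda$ and $N\epsilon^*\ge1500$, proves the claim. □

Together with Theorem 2, this identifies the tails near which the logarithm can be removed.

**Corollary 1.** *Let $H$ and $\eta$ satisfy the conditions of Theorem 2. The supremum of $R(n,\tilde H)$ over the distributions $\eta$-close to $H$ is $\Theta(\Lambda(n))$, and a single $\tilde H$ attains this order. In particular, every such $\tilde H$ admits regret $O(1/\epsilon^*(n))$ if and only if $\Lambda(n)=O(1/\epsilon^*(n))$.*

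*Proof.* We have $h(s)=\int_0^1\min(1,s^2/D(u)^2)\,du$. So (4) implies $\tilde h\ge(1+\eta)^{-3}h$, as well as $\tilde\epsilon^*\ge\epsilon^*/(1+\eta)$. Hence $\tilde\Lambda\le(1+\eta)^3\Lambda$. Now apply Theorems 2 and 4. □

## 5 Unimodal Value Distribution

The perturbation in Theorem 2 cannot be omitted, because regular distributions are easy however fast their tail function grows. We call $H$ *unimodal* if, for some $a\ge0$, it is convex on $(-\infty,a)$ and concave on $[a,\infty)$.

**Theorem 5.** *For every unimodal $H$ and every $n$, the E&S Algorithm with suitable $N$ and $Y$ satisfies $regret(n)\le13/\epsilon^*$.*

The estimator trusts the sample maximum only when the second best value is close to it. A related spacing test, with order $\ln n$ top values, appears in Algorithm 3 of [3].

*Proof.* Write $\epsilon=\epsilon^*$ and let $N=\lceil4/\epsilon\rceil$. Put $Y=V_N(1)$ if $V_N(1)-V_N(2)\le\delta$, and $Y=+\infty$ otherwise. If $Y>\mu^*$, then at most one sampled gap lies in $[0,\delta]$. By (1), and since $(N-1)\epsilon\ge3$,
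$$P(Y>\mu^*)\le\big(1+(N-1)\epsilon\big)(1-\epsilon)^{N-1}\le4e^{-3}<0.2 .$$

Let $M$ be the smallest sampled gap. Then
$$E[(\mu^*-Y)^+]\le E[\min(M,a)]+E[(M-a)^+;\,Y<\infty].$$
For $\delta\le u<a$, convexity and (1) give $H(u)\ge\epsilon u/\delta$. So the first term is at most $\delta+\int_\delta^\infty e^{-4u/\delta}du\le1.01\,\delta$.

On $(a,\infty)$ the function $H$ is continuous, and concavity gives
$$(u-a)\big(H(u+\delta)-H(u)\big)\le\delta H(u).$$
Summing over the indices of the best and second best arms, the second term is at most
$$N(N-1)\int_{(a,\infty)}(u-a)\big(H(u+\delta)-H(u)\big)(1-H(u))^{N-2}\,dH(u)\le\delta N(N-1)\int_0^1v(1-v)^{N-2}dv=\delta .$$
Finally, apply (10) with $p=0.2$, $\Delta=2.01\,\delta$ and $4\le N\epsilon\le5$. □

## 6 Conclusion

With a known tail, not knowing the maximal value costs a worst-case factor of order $1+\ln^+(n\epsilon^{*3/2})$ for $\epsilon^*\le1/16$. Under the conditions of Theorem 2, the worst regret near a given tail is of order $\Lambda(n)$. Retaining arms changes neither answer.

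We have not determined the order of $R(n,H)$ for every individual $H$. Example 1 shows that such a formula must be sensitive to arbitrarily small relative changes in the tail function. Other natural questions are whether $\Lambda(n)$ is attainable without knowledge of the horizon, and what replaces the threshold $n^{2/3}$ when the rewards are noisy.
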